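\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\title{\bf Dynamic Incremental Best Subset Selection\\
Takes $\widetilde\Theta(k^{1/4})$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental solvers for best subset selection work on a small active set and occasionally make a pass $\alpha\mapsto X^\top\alpha$ over all features. Under strong duality, Ren and Qian bound the number of passes by the support size $k$. We determine how far this bound can be improved. For fixed hyper-parameters and a fixed dual margin, $\widetilde\Theta(k^{1/4})$ passes are necessary and sufficient when polynomially many columns may be read. The upper bound is attained by a randomized incremental algorithm that screens features through a sketch and returns the exact solution. The lower bound is unconditional. It covers randomized algorithms with unlimited computation, even if polynomially many dense products $X\beta$ are free. Over a polynomial range, the bounds also match in the ridge parameter, in the margin, and in the trade-off between passes and adaptive rounds.
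\end{abstract}

\section{Introduction}

Best subset selection fits a linear model with few features chosen from a very large pool. Given a response $y\in\R^n$ and a design $X\in\R^{n\times p}$ with columns $x_1,\dots,x_p$, we study the regularized form
\begin{equation}\label{eq:primal}
\min_{\beta\in\R^p}P(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 ,
\end{equation}
where $\lambda_0,\lambda_1\ge0$ and $\lambda_2>0$. The case $\lambda_0=0$ is the elastic net.

Problem~\eqref{eq:primal} is non-convex, but it can be solved through a concave dual when a strict saddle point exists~\cite{PWE,Liu,RQ}. The dual also yields screening rules~\cite{FGS,AG}, and it guides working-set solvers~\cite{Blitz,Celer}. Such solvers keep a few columns at hand and touch the whole design only to compute a correlation vector $X^\top\alpha$. We call this operation a \emph{pass}. Ren and Qian~\cite{RQ} give a dynamic incremental algorithm of this type for~\eqref{eq:primal}. Their Theorem~4.1 allows $k$ outer steps, at a cost of $3npk$, where $k$ is the size of the optimal support. Since their algorithm includes $O(\log p)$ features per step, it needs about $k/\log p$ passes in any case. We ask how few passes \emph{any} method of this type can make.

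The closest results concern matrix games. Kornowski and Shamir~\cite{KS} and Karmarkar, O'Carroll and Sidford~\cite{KOS} show that accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-2/3})$ two-sided products for deterministic algorithms, and Wu and Fang~\cite{WF} prove lower bounds for randomized ones. Ball acceleration needs $\widetilde O(\varepsilon^{-2/3})$ passes together with accesses to individual data points~\cite{Ball,Inside,Asi}. In our problem the relevant accuracy is about $k^{-1/2}$, so these rates suggest the answer $k^{1/3}$. However, the lower bounds charge for every access to the matrix, whereas the purpose of an active set is to make access to a few columns cheap. Once this is taken into account, the exponent changes.

\textbf{Our contributions} are three-fold. They are stated in terms of
\[
\kappa=k\Big(\frac1{\lambda_2}+\frac{\sqrt{\lambda_0/\lambda_2}}{\delta}\Big),
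\]
where $\delta$ is the dual margin of~\cite[Lemma~D.1]{RQ}.
(1) We give an incremental algorithm that solves~\eqref{eq:primal} exactly with $\widetilde O(\kappa^{1/4})$ passes and reads $\widetilde O(k\kappa^{5/2})$ columns.
(2) We prove that every randomized algorithm that reads polynomially many columns needs $\Omega(\min\{\kappa^{1/4},k^{1/2}\})$ passes. The bounds match up to logarithms whenever $\kappa\le k^2$.
(3) If $M$ passes are grouped into $q$ rounds, we show that the optimal trade-off is $Mq^3=\widetilde\Theta(\kappa)$ in the range $Mq\lesssim k$.

Section~\ref{sec:prop} sets up the dual problem and the access model. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:analysis} states the two bounds, and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:disc} discusses related techniques and limitations, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

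\medskip
\noindent\textbf{Notation.}
The primal variable is $\beta\in\R^p$ and the dual variable is $\alpha\in\R^n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. The orthogonal projection onto $L$ is $\Pi_L$. For an index set $S$, its indicator vector is $\one_S$, and $I_S=\mathrm{diag}(\one_S)$. The $k$th largest entry of a vector $s$ is $s_{(k)}$. A tilde hides powers of the logarithm $\ell$ defined in~\eqref{eq:global}.

\section{Properties of the Sparse Learning Problem}\label{sec:prop}

\subsection{Dual Problem}

Put $a=\sqrt{\lambda_0/\lambda_2}$ and $\tau=\lambda_1+2\lambda_2a$. The Lagrangian of~\eqref{eq:primal} is
\[
\mathcal L(\beta,\alpha)=\alpha^\top(X\beta-y)-\tfrac12\|\alpha\|^2+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\]
Its maximum over $\alpha$ is $P(\beta)$, attained at $\alpha=X\beta-y$. Its minimum over $\beta$ is found coordinatewise~\cite{RQ}. The minimizer has $\beta_j=0$ if $|x_j^\top\alpha|<\tau$, and
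\begin{equation}\label{eq:link}
\beta_j=-\sign(x_j^\top\alpha)\,\frac{|x_j^\top\alpha|-\lambda_1}{2\lambda_2}
\end{equation}
if $|x_j^\top\alpha|>\tau$. Both values are minimizers in case of equality.

\begin{definition}\label{def:class}
Let $0<\delta\le\tau/2$. The class $\mathcal C(k,\delta)$ consists of all $(X,y)$ with $\max_j\|x_j\|\le1$ for which there is a vector $\bar\beta$, with support $S$ of size at most $k$, such that $\bar\alpha=X\bar\beta-y$ satisfies
\[
|x_j^\top\bar\alpha|\le\tau-\delta\quad(j\notin S),\qquad |x_j^\top\bar\alpha|\ge\tau+\delta\quad(j\in S),
\]
and $(\bar\beta,\bar\alpha)$ satisfies~\eqref{eq:link} for $j\in S$. We set $\rho=1/\lambda_2+a/\delta$ and $\kappa=k\rho$.
\end{definition}

Such a pair is a saddle point, and $\bar\beta$ is the unique solution of~\eqref{eq:primal}. Indeed, $P(\beta)\ge\mathcal L(\beta,\bar\alpha)>\mathcal L(\bar\beta,\bar\alpha)=P(\bar\beta)$ for $\beta\ne\bar\beta$. Comparison with $\beta=0$ gives $\|\bar\alpha\|\le\|y\|$.

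\begin{remark}
The existence of a saddle point is an assumption, contrary to~\cite[Remark~E.1]{RQ}. For $n=p=1$ and $X=1$, a saddle point has either $\beta=0$ and $|y|\le\tau$, or $|\beta|\ge a$ and $|y|=|\beta|+\lambda_1+2\lambda_2|\beta|\ge\tau+a$. So none exists when $\tau<|y|<\tau+a$.
\end{remark}

\subsection{Passes and Reads}

An algorithm knows $y$, the dimensions, the hyper-parameters, $k$ and $\delta$. It learns about $X$ through two operations. A \emph{pass} returns $X^\top\alpha$ for a chosen $\alpha\in\R^n$. A \emph{read} returns a chosen column $x_j$. A \emph{round} is a batch of passes that are posed together. All other computation is free and exact.

Algorithm~2 of~\cite{RQ} fits this model. Each outer step uses one pass for the duality gap, screening and inclusion, and the inner solver uses only columns that have been read. Our lower bound also permits \emph{generalized reads}, which return $X\beta$ for an arbitrary $\beta\in\R^p$.

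\subsection{Dual Variable Estimation}\label{sec:est}

The margin lets us smooth the dual near the threshold. Let $\psi$ vanish on $(-\infty,\tau-\delta]$ and have derivative
\[
\psi'(t)=\frac a\delta(t-\tau+\delta)\quad(\tau-\delta\le t\le\tau),\qquad
\psi'(t)=\frac{t-\lambda_1}{2\lambda_2}\quad(t\ge\tau).
\]
Then $\psi$ is convex and non-decreasing, $\psi'$ is $\rho$-Lipschitz, and $\psi'(|x_j^\top\bar\alpha|)=|\bar\beta_j|$ for every $j$. Given shifts $\nu_1,\dots,\nu_p$, define the \emph{scores} $s_j(\alpha)=|x_j^\top\alpha|-\nu_j$. For an active set $\A$, let
\[
f_\A(\alpha)=\tfrac12\|\alpha+y\|^2+\max_{J\subseteq\A,\ |J|\le k}\ \sum_{j\in J}\psi(s_j(\alpha)),
\]
and write $f$ when $\A$ contains all features. These functions are $1$-strongly convex and increase with $\A$. Let $J(\alpha)$ index the $k$ largest scores, with ties broken by index. Then $f_\A(\alpha)=f(\alpha)$ whenever $J(\alpha)\subseteq\A$. The next lemma shows that approximate minimizers of $f$ are close to $\bar\alpha$.

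\begin{lemma}\label{lem:ball}
Let $(X,y)\in\mathcal C(k,\delta)$ and $0\le\nu_j\le\nu$ for all $j$. For every $\Delta\in\R^n$,
\[
\tfrac12\|\Delta\|^2-\tfrac12\kappa\nu^2\ \le\ f(\bar\alpha+\Delta)-f(\bar\alpha)\ \le\ (\tfrac12+\kappa)\|\Delta\|^2+\kappa\nu\|\Delta\| .
\]
\end{lemma}

\section{Algorithm}\label{sec:alg}

Assume $p>k$ and $\kappa\ge1$. For a large absolute constant $C_0$ and a sketch size $m\ge\ell$, set
\begin{equation}\label{eq:global}
\ell=\Big\lceil C_0\log\Big(2p\kappa\big(1+\tfrac{\|y\|}{\delta}\big)\Big)\Big\rceil,\qquad
T=\big\lceil16\,\ell^{5/3}(\kappa/m)^{1/3}\big\rceil,\qquad
I_{\max}=\lceil2^{17}\kappa^2T\rceil .
\end{equation}
The algorithm first spends $m$ passes on a sketch $\Phi X$, where $\Phi\in\R^{m\times n}$ has independent standard Gaussian entries. It then runs in stages. A stage receives a point $\alpha_0$ with $\|\alpha_0-\bar\alpha\|\le R$ and halves this radius. Its parameters are
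\begin{equation}\label{eq:stage}
\nu=\frac{R}{4\sqrt\kappa},\qquad w=\frac\nu\ell,\qquad r=\frac w4\sqrt{\frac m\ell},\qquad
\epsilon=\frac{R^2}{32T},\qquad \nu_j=\nu-wE_j ,
\end{equation}
where the $E_j$ are fresh independent exponential variables of mean one.

\subsection{Inner Solver with Sketched Screening}

Let $L$ be spanned by vectors at which a pass has been made. For any $\alpha$, we can compute
\begin{equation}\label{eq:estimate}
\hat s_j(\alpha)=\Big|x_j^\top\Pi_L\alpha+\tfrac1m(\Phi x_j)^\top\Phi(\alpha-\Pi_L\alpha)\Big|-\nu_j
\end{equation}
without touching $X$. If $\dist(\alpha,L)\le r$, this estimates $s_j(\alpha)$ to within $w$ with high probability. To find $J(\alpha)$, it then suffices to read the features whose estimates are near the top. The random shifts ensure that there are few such features, even when $X$ has many almost identical columns. Algorithm~\ref{alg:inner} uses this to minimize $f$ near $L$ with no pass at all.

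\begin{algorithm}[ht]
\caption{Inner solver on a convex set $Q$}\label{alg:inner}
$\A\leftarrow\emptyset$\;
\For{$i=1,\dots,I_{\max}$}{
$\alpha\leftarrow\argmin_Q f_\A$\;
\tcp{Feature screening}
Read every $x_j$ with $\hat s_j(\alpha)\ge\hat s_{(k)}(\alpha)-2w$\;
Let $J$ index the $k$ largest exact scores among these features (ties by index)\;
\lIf{$f_J(\alpha)\le f_\A(\alpha)+\epsilon$}{exit the loop}
\tcp{Feature inclusion}
$\A\leftarrow\A\cup J$\;
}
\Return $\alpha$\;
\end{algorithm}

\subsection{Saving Passes with an Incremental Subspace}

The outer loop, Algorithm~\ref{alg:outer}, enlarges $L$ by one dimension per pass. The new directions are orthogonal, so most of them carry only a small part of $\bar\alpha-\alpha_0$. As a result, about $(R/r)^{2/3}\approx(\kappa/m)^{1/3}$ steps complete a stage. Balancing this against the $m$ sketching passes gives the exponent $1/4$.

\begin{algorithm}[ht]
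\caption{Sketched dynamic incremental algorithm}\label{alg:outer}
Compute $\Phi X$ in one round of $m$ passes; set $\alpha\leftarrow0$ and $R\leftarrow\|y\|$\;
\While{$R\ge\delta$}{
Set the parameters~\eqref{eq:stage}, $\alpha_0\leftarrow\alpha$ and $L_0\leftarrow\spn(\alpha_0)$\;
\For{$t=0,\dots,T-1$}{
$Q_t\leftarrow\{\alpha':\|\alpha'-\alpha_0\|\le R,\ \dist(\alpha',L_t)\le r\}$\;
$\alpha_{t+1}\leftarrow$ output of Algorithm~\ref{alg:inner} with $Q=Q_t$ and $L=L_t$\;
Make a pass at $\alpha_{t+1}$ and set $L_{t+1}\leftarrow L_t+\spn(\alpha_{t+1})$\;
}
$\alpha\leftarrow\alpha_T$ and $R\leftarrow R/2$\;
}
Read the columns in $\hat S=\{j:|x_j^\top\alpha|>\tau\}$\;
\Return $\beta$ supported on $\hat S$, with
$\beta_{\hat S}=(X_{\hat S}^\top X_{\hat S}+2\lambda_2I)^{-1}\big(X_{\hat S}^\top y+\lambda_1\sign(X_{\hat S}^\top\alpha)\big)$\;
\end{algorithm}

\section{Algorithm Analysis}\label{sec:analysis}

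\begin{theorem}[Upper bound]\label{thm:upper}
Let $(X,y)\in\mathcal C(k,\delta)$, $p>k$, $\kappa\ge1$ and $m\ge\ell$. Algorithm~\ref{alg:outer} uses
\[
q\le1+\ell T=O\big(\ell+\ell^{8/3}(\kappa/m)^{1/3}\big)
\]
rounds and at most $m+q$ passes. With probability at least $0.9$, it returns $\bar\beta$ and reads $O(k\kappa^2T^2\ell)$ distinct columns. For $m=\lceil\ell^2\kappa^{1/4}\rceil$, this is $O(\kappa^{1/4}\ell^2)$ passes and $O(k\kappa^{5/2}\ell^3)$ columns.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any hyper-parameters and $0<\delta\le\tau/2$. Let $K\ge k$ and $M\ge q\ge1$ be integers with
\begin{equation}\label{eq:budget}
Mq^3\le2^{-13}\kappa\qquad\text{and}\qquad Mq\le2^{-13}k .
\end{equation}
There is a random instance $(X,y)$, with $n<p\le\lceil k\kappa K\rceil^{37}$, that has the following property. Take any randomized algorithm that makes at most $M$ passes in at most $q$ rounds, makes at most $K$ generalized reads, and outputs at most $K$ features. With probability at least $0.99$,
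\begin{enumerate}
\item $(X,y)\in\mathcal C(k,\delta)$, $|S|\ge k/2$ and $\|y\|\le2\tau+2\kappa\delta$, and
\item the output misses at least half of $S$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $M=q$ shows that $\Omega(\min\{\kappa^{1/4},k^{1/2}\})$ passes are necessary. If $K$ is any fixed polynomial in $k$, $\kappa$ and $\tau/\delta$, then $\ell=O(\log(k\kappa\tau/\delta))$ on the hard instances. Hence Theorem~\ref{thm:upper} is optimal up to a factor $O(\ell^2)$ whenever $1\le\kappa\le k^2$. In particular, the optimal number of passes is $\widetilde\Theta(k^{1/4})$ for fixed $\lambda_0,\lambda_1,\lambda_2,\delta$.
\end{remark}

\begin{remark}
With a larger budget of $M\le\min\{\kappa,(k^3/\kappa)^{1/2}\}$ passes, the two theorems show that the optimal number of rounds is $\widetilde\Theta((\kappa/M)^{1/3})$. For fixed hyper-parameters and margin, polylogarithmically many rounds therefore require $\widetilde\Omega(k)$ passes.
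\end{remark}

\section{Hard Instances}\label{sec:hard}

The hard design consists of a constant row and independent Gaussian rows. Its true features form a chain of $2q$ layers, hidden among decoys. The features of a layer share a weak common factor, which is correlated only with those of the adjacent layers. A sketch is too noisy to detect this factor. To expose a layer, one needs a pass aligned with its factor, and such a direction is learned by finding the preceding layer.

Assume~\eqref{eq:budget}, and put
\[
B=\lceil k\kappa K\rceil,\qquad n_0=B^5,\qquad N=B^{36},\qquad H=2q,\qquad d=\lfloor k/H\rfloor,\qquad \gamma^2=\frac8{\rho d}.
\]
There are $H$ layers of $d$ true features each. Note that $B\ge2^{13}k^2\ge2^{39}$ and $d\ge k/(4q)\ge8M$.

\medskip\noindent\textbf{Common factors.}
Let $u_1,\dots,u_H$ be independent standard Gaussian vectors in $\R^{n_0}$, and let $u_{H+1}=0$. With $c_i=2(H-i)+1$, the factor of layer $i$ is
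\[
v_i=\gamma\big(c_iu_i-(c_i-1)u_{i+1}\big).
\]
Its entries have variance
\begin{equation}\label{eq:omega}
\omega_i=\gamma^2\big(c_i^2+(c_i-1)^2\big)\le8H^2\gamma^2\le\frac{2^{10}q^3}{\kappa}\le\frac1{8M}.
\end{equation}

\medskip\noindent\textbf{Blocks.}
The $p=HdN$ features form $H$ blocks, and each block consists of $d$ slots of $N$ features. A \emph{transversal} of a block contains one feature from each slot. Let $S_1,\dots,S_H$ be independent uniform transversals of the blocks, and let $S$ be their union. Define $\sigma_i$ by $\omega_i+\sigma_i^2(1-1/d)+B^{-2}/d=1$, so that $|1-\sigma_i^2|\le1/(4M)$. For a transversal $U$ of block $i$, let
\[
A_U=(1-\sigma_i^2)\Big(I_U-\frac{\one_U\one_U^\top}d\Big)+(1-B^{-2})\frac{\one_U\one_U^\top}d,\qquad \Sigma_U=I-A_U .
\]
Let $W_1,\dots,W_H\in\R^{n_0\times dN}$ be independent standard Gaussian matrices. Block $i$ is \emph{null} if its matrix is $Z_i=W_i$. It is \emph{planted} if
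\[
Z_i=v_i\one_{S_i}^\top+W_i\Sigma_{S_i}^{1/2}.
\]
In both cases all entries have variance one. In a planted block, the noise in the true columns almost sums to zero.

\medskip\noindent\textbf{The instance.}
Plant all the blocks, and let $z_j$ be the $j$th column of $[Z_1,\dots,Z_H]$. With $\zeta=\sqrt{(1-B^{-2})/2}$ and $b=\rho\delta$, set
\begin{equation}\label{eq:instance}
x_j=\Big(\zeta,\ \frac{z_j}{\sqrt{2n_0}}\Big),\qquad
y=\Big(\zeta bdH+\frac{\tau-2\delta}{\zeta},\ \frac{2H\gamma bd\,u_1}{\sqrt{2n_0}}\Big).
\end{equation}
The weights $c_i$ are chosen so that the optimum is close to $b\one_S$, although $y$ involves only $u_1$.

\section{Discussion}\label{sec:disc}

The problem, the dual threshold, the margin and the alternation of screening and inclusion come from~\cite{RQ}. Keeping only the $k$ largest dual terms follows the duals of the cardinality-constrained problem~\cite{PWE,Liu}.

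The rate $(R/r)^{2/3}$ is that of ball acceleration~\cite{Ball}. We derive it by a direct subspace argument. The closest algorithmic precedent is the work of Carmon, Jambulapati, Jin and Sidford~\cite{BallGame} on the running time of matrix games. They estimate scores by sketching, and they use rejection sampling to keep the iterates independent of the sketch. We keep this independence by verifying scores exactly, and we pay for the sketch in passes. Exponential perturbations were used for stability by Kalai and Vempala~\cite{KV}. The count of inner iterations is the usual one for bundle methods~\cite{Kiwiel}.

The chain in our lower bound descends from Nemirovski and Yudin~\cite{NY}, and chains of differences also appear in~\cite{KS}. The second-moment argument is standard in sparse detection~\cite{BR}, and likelihood ratios for adaptive products were used in~\cite{SER}. The new step is to spread each link of the chain over many hidden features, so that it lies below the detection threshold and still determines the optimum. The one-sided oracle of~\cite{KS} offers the same two operations as our model. It charges for both, and its hard matrix can be read completely with one more query than the lower bound.

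Several limitations remain. For $\kappa>k^2$ our bounds do not match. The results count accesses to $X$ and do not concern running time. In particular, we treat the convex sub-problems as solved exactly, and the lower bound does not cover access to individual entries. The hard columns have squared norms in $[1-B^{-2},1]$, whereas \cite{RQ} normalizes them to one, and their exact norms are not given to the algorithm. We have not optimized the polynomial bounds on the number of reads or on $p$, and we report no experiments.

\section{Conclusion}\label{sec:concl}

Under strong duality with a fixed margin, the $k$ passes of dynamic incremental best subset selection can be reduced to $k^{1/4}$, up to logarithmic factors. No screening rule, inclusion rule or inner solver can lower this exponent while the active set has polynomial size.

\newpage
\appendix

Appendix~\ref{app:ball} proves Lemma~\ref{lem:ball}. Appendices~\ref{app:inner} and~\ref{app:outer} analyze the two loops and prove Theorem~\ref{thm:upper}. Appendix~\ref{app:dual} verifies strong duality for the hard instances, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

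Both theorems use one concentration bound. By~\cite[Lemma~1]{LM}, for $0<t\le m$ we have $|\chi^2_m/m-1|\le4\sqrt{t/m}$ with probability at least $1-2e^{-t}$. Let $(g_i,h_i)_{i\le m}$ be independent copies of a centered Gaussian pair whose variances are at most one. Writing $4gh=(g+h)^2-(g-h)^2$ gives
\begin{equation}\label{eq:conc}
\Pr\Big(\Big|\frac1m\sum_{i\le m}g_ih_i-\E g_1h_1\Big|>4\sqrt{t/m}\Big)\le4e^{-t}.
\end{equation}

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

Put $\phi_j(t)=\psi(|t|-\nu_j)$, $\bar t_j=x_j^\top\bar\alpha$ and $t_j=\bar t_j+x_j^\top\Delta$. The function $\phi_j$ is non-negative and vanishes near zero, so $\phi_j'$ is $\rho$-Lipschitz. For $j\notin S$ we have $\phi_j(\bar t_j)=\phi_j'(\bar t_j)=0$. Hence the maximum in $f(\bar\alpha)$ is attained at $J=S$. Since $\bar\alpha+y=X\bar\beta$,
\begin{equation}\label{eq:quad}
\tfrac12\|\bar\alpha+\Delta+y\|^2-\tfrac12\|\bar\alpha+y\|^2=\sum_{j\in S}\bar\beta_jx_j^\top\Delta+\tfrac12\|\Delta\|^2 .
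\end{equation}
For $j\in S$, convexity and smoothness of $\psi$ at $|\bar t_j|$ give
\[
\phi_j(t_j)\ge\psi(|\bar t_j|)+|\bar\beta_j|\big(|t_j|-\nu_j-|\bar t_j|\big),\qquad
\phi_j(\bar t_j)\le\psi(|\bar t_j|)-|\bar\beta_j|\nu_j+\tfrac12\rho\nu^2 .
\]
As $|\bar\beta_j||\bar t_j|=-\bar\beta_j\bar t_j$, it follows that $\phi_j(t_j)-\phi_j(\bar t_j)\ge-\bar\beta_jx_j^\top\Delta-\frac12\rho\nu^2$. Summing over $S$ and adding~\eqref{eq:quad} proves the lower bound.

For the upper bound, note that $|\phi_j'(\bar t_j)+\bar\beta_j|\le\rho\nu$ for $j\in S$. Thus
\[
\phi_j(t_j)-\phi_j(\bar t_j)\le-\bar\beta_jx_j^\top\Delta+\rho\nu\|\Delta\|+\tfrac12\rho\|\Delta\|^2\quad(j\in S),
\]
while $\phi_j(t_j)\le\frac12\rho\|\Delta\|^2$ for $j\notin S$. Sum over $S\cup J(\bar\alpha+\Delta)$, which has at most $2k$ elements, and add~\eqref{eq:quad}.\qed

\section{Inner Algorithm Analysis}\label{app:inner}

The \emph{ideal run} of Algorithm~\ref{alg:outer} is the one in which every inner iteration uses $J=J(\alpha)$. It is defined for all values of the $E_j$, and it does not depend on $\Phi$. Each of its stages has at most $TI_{\max}$ inner iterates. Call a stage \emph{regular} if $\|\alpha_0-\bar\alpha\|\le R$ and $\max_jE_j\le\ell$. In a regular stage $0\le\nu_j\le\nu$, so Lemma~\ref{lem:ball} applies.

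\begin{lemma}\label{lem:inner}
In a regular stage of the ideal run, every call of Algorithm~\ref{alg:inner} exits through its test. Its output $\alpha$ therefore minimizes some $f_\A$ over $Q$ and satisfies $f(\alpha)\le f_\A(\alpha)+\epsilon$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ball}, $f$ varies by at most $15\kappa R^2$ on the ball of radius $3R$ around $\bar\alpha$. This ball contains the ball of radius $R$ around every point of $Q$. So all subgradients of $f$ at points of $Q$ have norm at most $G=15\kappa R$.

Let $\alpha^i$ be the $i$th iterate and $\mu_i$ the minimum of the current $f_\A$ over $Q$. Put $e_i=f(\alpha^i)-\mu_i$ and $g_i=\min_Qf-\mu_i$, so that $0\le g_i\le e_i$. Suppose the test fails, which means $e_i>\epsilon$. The enlarged model $f_{\A\cup J}$ lies below $f$ and agrees with it at $\alpha^i$. Its subgradients there are thus subgradients of $f$. For $\alpha\in Q$ and $h=\|\alpha-\alpha^i\|$, this fact and the strong convexity of $f_\A$ give
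\[
f_{\A\cup J}(\alpha)\ge\max\{f(\alpha^i)-Gh,\ \mu_i+h^2/2\}.
\]
Since $Q$ has diameter at most $2R$, the case $i=1$ shows that $e_i\le4GR\le4G^2$ for all $i\ge2$. Distinguishing $h\le e_i/(2G)$ from $h>e_i/(2G)$ then yields
\[
g_{i+1}\le g_i-\frac{e_i^2}{8G^2}\le g_i-\frac{\max\{g_i,\epsilon\}^2}{8G^2}\qquad(i\ge2).
\]
Each failed test thus increases $1/g_i$ by at least $1/(8G^2)$, so $g_i\le\epsilon$ after $\lceil8G^2/\epsilon\rceil$ of these failures. At most $8G^2/\epsilon$ further failures are possible, because $g_i\ge0$. The loop ends within $16G^2/\epsilon+4\le I_{\max}$ iterations.
\end{proof}

Call feature $j$ \emph{near} in a stage if $s_j(\alpha)\ge s_{(k)}(\alpha)-4w$ at some inner iterate of that stage.

\begin{lemma}\label{lem:near}
In each stage of the ideal run, the expected number of near features is at most $(1+e^4)kTI_{\max}$.
\end{lemma}

\begin{proof}
Condition on the earlier stages. Call $j$ \emph{selected} if it belongs to $J(\alpha)$ at some inner iterate. At most $kTI_{\max}$ features are selected.

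Fix $j$ and consider the ideal stage with feature $j$ deleted and the other shifts unchanged. Let $s'_{(k)}$ be its $k$th largest score. Let $h_j$ be the minimum of $(s'_{(k)}(\alpha)-|x_j^\top\alpha|+\nu)/w$ over its iterates. Then $h_j$ is independent of $E_j$.

If $j$ is not selected, the two stages have the same iterates, and $E_j\le h_j$. If moreover $j$ is near, then $E_j\ge h_j-4$. By the form of the exponential tail,
\[
\Pr(j\text{ is near but not selected})\le\Pr(E_j\ge h_j-4)\le e^4\Pr(E_j>h_j)\le e^4\Pr(j\text{ is selected}).
\]
Summing over $j$ proves the lemma.
\end{proof}

\section{Outer Loop Analysis}\label{app:outer}

\begin{lemma}\label{lem:outer}
A regular stage of the ideal run ends with $\|\alpha_T-\bar\alpha\|\le R/2$.
\end{lemma}

\begin{proof}
Let $o_t$ be the unit vector along $\alpha_{t+1}-\Pi_{L_t}\alpha_{t+1}$, or zero if this difference vanishes. We claim that
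\begin{equation}\label{eq:half}
f(\alpha_{t+1})\le f(\alpha')+\epsilon\qquad\text{whenever }\|\alpha'-\alpha_0\|\le R\text{ and }o_t^\top\alpha'<r .
\end{equation}
An initial part of the segment from $\alpha_{t+1}$ to $\alpha'$ lies in $Q_t$. This is clear if $\dist(\alpha_{t+1},L_t)<r$. Otherwise the distance to $L_t$ has derivative $o_t^\top\alpha'-r<0$ at the start of the segment. For the set $\A$ in Lemma~\ref{lem:inner}, convexity now gives $f_\A(\alpha_{t+1})\le f_\A(\alpha')\le f(\alpha')$. This proves~\eqref{eq:half}.

The nonzero $o_t$ are orthonormal and orthogonal to $\alpha_0$. Hence $\sum_t(o_t^\top\bar\alpha)^2\le R^2$, and at least $T/2$ steps satisfy $|o_t^\top\bar\alpha|\le R\sqrt{2/T}$. Let $\theta=\min\{1,r\sqrt T/(2R)\}$. Since $o_t^\top\alpha_t=0$, at these steps we may take $\alpha'=(1-\theta)\alpha_t+\theta\bar\alpha$ in~\eqref{eq:half}. This gives
\[
f(\alpha_{t+1})-f(\bar\alpha)\le(1-\theta)\big(f(\alpha_t)-f(\bar\alpha)\big)+\epsilon .
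\]
At the other steps we take $\alpha'=\alpha_t$.

From~\eqref{eq:global} and~\eqref{eq:stage}, $R/r=16\ell^{3/2}\sqrt{\kappa/m}$ and $rT^{3/2}/(4R)\ge\ell$. Therefore $(1-\theta)^{T/2}\le e^{-\ell}$. Lemma~\ref{lem:ball} gives $f(\alpha_0)-f(\bar\alpha)\le2\kappa R^2$, so
\[
f(\alpha_T)-f(\bar\alpha)\le2\kappa R^2e^{-\ell}+T\epsilon\le R^2/16 .
\]
The same lemma then gives $\|\alpha_T-\bar\alpha\|^2\le R^2/8+\kappa\nu^2=3R^2/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $\ell$ stages, and each makes $T$ passes. This gives the counts of rounds and passes. Consider the following three events for the ideal run.
\begin{enumerate}
\item All the $E_j$ in all stages are at most $\ell$. This fails with probability at most $p\ell e^{-\ell}$.
\item At every inner iterate, $|\hat s_j(\alpha)-s_j(\alpha)|\le w$ for all $j$. The vectors $\alpha-\Pi_L\alpha$ are independent of $\Phi$ and have norm at most $r$, and $4r\sqrt{\ell/m}=w$. By~\eqref{eq:conc}, this event fails with probability at most $4p\ell TI_{\max}e^{-\ell}$.
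\item The total number of near features is at most $20(1+e^4)\ell kTI_{\max}$. By Lemma~\ref{lem:near}, this fails with probability at most $1/20$.
\end{enumerate}
The first two probabilities are $O(p\kappa^3\ell^5e^{-\ell})$. For large $C_0$, all three events therefore hold with probability at least $0.9$. Assume that they do.

By the second event, $|\hat s_{(k)}-s_{(k)}|\le w$ at every ideal iterate. So the screening step there reads every feature with $s_j\ge s_{(k)}$, and it reads only near features. By induction, the actual run coincides with the ideal run. The third event bounds its reads.

The first stage starts with $\|\bar\alpha\|\le\|y\|=R$. By the first event and Lemma~\ref{lem:outer}, all stages are regular, and the final point satisfies $\|\alpha-\bar\alpha\|<\delta$. The margin gives $\hat S=S$ and $\sign(X_S^\top\alpha)=\sign(X_S^\top\bar\alpha)$. Substituting $\bar\alpha=X\bar\beta-y$ into~\eqref{eq:link} shows that the output is $\bar\beta$. Finally, $m=\lceil\ell^2\kappa^{1/4}\rceil$ gives $T=O(\ell\kappa^{1/4})$.
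\end{proof}

\section{Duality for the Hard Instances}\label{app:dual}

Let $\mathcal G$ be the event that, for every pair of vectors among the $z_j$ and $u_i$ (possibly equal), the inner product divided by $n_0$ is within $B^{-2}$ of its expectation given $S$. Apply~\eqref{eq:conc} with $n_0$ samples and $t=B/16$. Whichever blocks are planted, this gives $\Pr(\mathcal G^c)\le4(p+H)^2e^{-B/16}\le1/B$.

\begin{lemma}\label{lem:saddle}
On $\mathcal G$, the instance~\eqref{eq:instance} lies in $\mathcal C(k,\delta)$, its optimal support is $S$, and $\|y\|\le2\tau+2\kappa\delta$.
\end{lemma}

\begin{proof}
On $\mathcal G$ we have $1-B^{-2}\le\|x_j\|^2\le1$. Also $k/2\le|S|=dH\le k$, $kb=\kappa\delta$ and $\gamma^2=\omega_H\le1/8$. These facts give the bound on $\|y\|$.

Let $\beta^\circ=b\one_S$ and $g^\circ=X^\top(y-X\beta^\circ)$. Then
\[
g^\circ_j=\tau-2\delta+\frac b{2n_0}\,z_j^\top\Big(2H\gamma d\,u_1-\sum_{j'\in S}z_{j'}\Big).
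\]
The choice of the $c_i$ gives $\sum_iv_i=\gamma(2Hu_1-\sum_iu_i)$. So the vector in parentheses is $\gamma d\sum_iu_i$ minus the sum of the noise in the true columns. For $j\notin S$, the expectation of $g^\circ_j$ given $S$ is $\tau-2\delta$. For $j\in S_i$ we use $\Sigma_{S_i}\one_{S_i}=B^{-2}\one_{S_i}$ and $bd\gamma^2=8\delta$, and the expectation is
\[
\tau-2\delta+\tfrac b2\big(d\gamma^2-B^{-2}\big)=\tau+2\delta-\tfrac b2B^{-2}.
\]
Let $g^*_j$ equal $\tau+2\delta$ on $S$ and $\tau-2\delta$ elsewhere. On $\mathcal G$,
\[
\|g^\circ-g^*\|_\infty\le\tfrac b2B^{-2}(2\gamma k+k+1)\le\kappa\delta B^{-2}.
\]
Define $\bar\beta$ to vanish outside $S$, with
\[
\bar\beta_S=\beta^\circ_S+(X_S^\top X_S+2\lambda_2I)^{-1}(g^\circ-g^*)_S ,
\]
and let $\bar g=X^\top(y-X\bar\beta)=-X^\top\bar\alpha$. Since $\lambda_1+2\lambda_2b=\tau+2\delta$, we have $\bar g_j=\lambda_1+2\lambda_2\bar\beta_j$ for $j\in S$. Moreover,
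\[
\|\bar g-g^\circ\|_\infty\le\|\bar\beta-\beta^\circ\|_1\le\frac k{2\lambda_2}\,\kappa\delta B^{-2}\le\tfrac12\kappa^2\delta B^{-2}.
\]
Hence $\|\bar g-g^*\|_\infty\le\delta$. On $S$ this gives $\bar g_j\ge\tau+\delta$, and thus~\eqref{eq:link} holds with $\bar\beta_j>0$. Outside $S$ it gives $\tau-3\delta\le\bar g_j\le\tau-\delta$, so $|\bar g_j|\le\tau-\delta$ because $\delta\le\tau/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Single Block}

We first show that a planted block looks null unless the passes are aligned with its factor. Fix a block and drop its index. A \emph{left query} returns $Z^\top\alpha$ and a \emph{right query} returns $Z\beta$. The \emph{transcript} is the list of queries and answers.

\begin{lemma}\label{lem:block}
Fix $v\in\R^{n_0}$ with $\|v\|\le B^3$. Suppose a deterministic algorithm makes at most $M$ left queries and at most $B$ right queries, and the span $L$ of its left queries always satisfies $\|\Pi_Lv\|^2\le2\log B$. Consider its transcript for $Z=W$ and for $Z=v\one_U^\top+W\Sigma_U^{1/2}$, where $U$ is a uniform transversal. The two laws have total variation distance at most $5/B$.
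\end{lemma}

\begin{proof}
By Gram--Schmidt, we may assume that the left queries $\alpha_t$ are orthonormal and that the right queries are the orthonormal columns of a matrix $V$. Put $\theta_t=\alpha_t^\top v$, so that $\sum_t\theta_t^2\le2\log B$. All probabilities below refer to the null law $Z=W$, and $\E_U$ denotes the average over transversals.

\medskip\noindent\emph{Step 1: the likelihood ratio.}
The answers amount to the vectors $Z^\top\alpha_t$ and the matrix $Y=\Pi_{L^\perp}ZV$. By induction on the queries, the component of $Z$ orthogonal to all measurements made so far is standard Gaussian given the transcript. Hence the likelihood ratio $\Lambda_U$ of the transcript, for a fixed $U$ against the null law, can be computed as if the queries had been fixed in advance. For fixed queries, $Y$ and the vectors $Z^\top\alpha_t$ are independent under both laws. Therefore
\[
\Lambda_U=\Lambda^Y_U\prod_t\varphi_{U,t}(Z^\top\alpha_t).
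\]
Here $\varphi_{U,t}$ is the density of $\mathcal N(\theta_t\one_U,\Sigma_U)$ with respect to $\mathcal N(0,I)$. With $\widetilde A=V^\top A_UV$ and $Y_U=\Pi_{L^\perp}v\one_U^\top V$, the other factor is given by
\begin{equation}\label{eq:LY}
\log\Lambda_U^Y=-\frac{\dim L^\perp}2\log\det(I-\widetilde A)+\frac12\|Y\|_F^2-\frac12\big\|(Y-Y_U)(I-\widetilde A)^{-1/2}\big\|_F^2 .
\end{equation}
Let $\Pi_t$ project onto the span of the right queries made before $\alpha_t$. With fresh standard Gaussian vectors $g_t$, set
\[
\xi_t=(I-\Pi_t)Z^\top\alpha_t+\Pi_tg_t,\qquad \Xi_U=\prod_t\varphi_{U,t}(\xi_t).
\]
Given the past, $\xi_t$ is standard Gaussian and $\theta_t$ is determined. Thus $\E\,\Xi_U=1$.

\medskip\noindent\emph{Step 2: a second moment.}
Let $U,U'$ be transversals and $J=U\cap U'$. A Gaussian integral gives
\[
\E\big[\varphi_{U,t}(\xi_t)\varphi_{U',t}(\xi_t)\mid\text{past}\big]=\det(I-A_UA_{U'})^{-1/2}\exp\big(\max_x\mathcal Q(x)\big),
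\]
where
\[
2\mathcal Q(x)=\|x\|^2-(x-\theta_t\one_U)^\top\Sigma_U^{-1}(x-\theta_t\one_U)-(x-\theta_t\one_{U'})^\top\Sigma_{U'}^{-1}(x-\theta_t\one_{U'}).
\]
Since $\sigma^2\le5/4$, the matrix $\Sigma_U^{-1}$ dominates the diagonal matrix with entries $4/5$ on $U$ and $1$ elsewhere. So the integral converges, and $\mathcal Q$ can be bounded coordinatewise. A coordinate outside $J$ contributes at most $0$. A coordinate in $J$ contributes at most $\max_x[\frac12x^2-\frac45(x-\theta_t)^2]\le2\theta_t^2$.

Every eigenvalue $\lambda$ of $A_UA_{U'}$ has $|\lambda|\le1-B^{-2}$. By convexity, $-\log(1-|\lambda|)\le4|\lambda|\log B$. The product $A_UA_{U'}$ is a sum of $|J|$ rank-one matrices, each formed from a column of $A_U$ and a column of $A_{U'}$. These columns have squared norm at most $(1-\sigma^2)^2+1/d\le1/(4M)$. Hence
\[
\sum|\lambda|\le\|A_UA_{U'}\|_*\le\frac{|J|}{4M},\qquad\text{so}\qquad \det(I-A_UA_{U'})^{-1/2}\le B^{|J|/(2M)}.
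\]
The conditional expectation is therefore at most $B^{|J|/(2M)}e^{2|J|\theta_t^2}$. These bounds are determined by the past, and their product over $t$ never exceeds $B^{5|J|}$. Dividing the partial products of $\varphi_{U,t}\varphi_{U',t}$ by them gives a supermartingale, so
\[
\E\,\Xi_U\Xi_{U'}\le B^{5|U\cap U'|}.
\]
Two independent transversals agree in each slot independently with probability $1/N$. Put $\Xi=\E_U\Xi_U$ and $\Xi^{(j)}=\E_U[\Xi_U\mid j\in U]$. Since $d\le B$,
\begin{equation}\label{eq:moments}
\mathrm{Var}\,\Xi\le(1+B^5/N)^d-1\le2B^6/N,\qquad \E(\Xi^{(j)})^2\le2B^5 .
\end{equation}

\medskip\noindent\emph{Step 3: features probed by right queries.}
Let $\eta=B^{-12}$, and let $F$ index the rows of $V$ with norm greater than $\eta$. Then $|F|\le B/\eta^2=B^{25}$. By the Cauchy--Schwarz inequality,
\[
\Theta:=\E_U\big[\Xi_U\one\{U\cap F\ne\emptyset\}\big]\le\frac1N\sum_{j\in F}\Xi^{(j)}\le\frac1N\Big(B^{25}\sum_j(\Xi^{(j)})^2\Big)^{1/2}.
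\]
The last sum has $dN$ terms. So~\eqref{eq:moments} gives $\E\,\Theta\le(2B^{31}/N)^{1/2}\le B^{-2}$.

\medskip\noindent\emph{Step 4: comparing $\Lambda_U$ with $\Xi_U$.}
For each right query, take the component of its answer that is orthogonal to the earlier left queries. Given the past, this component is a standard Gaussian vector in a subspace of $\R^{n_0}$. The sum $\Gamma$ of the squared norms of these components thus has mean at most $Bn_0=B^6$. By Markov's inequality and the Gaussian tail bound, the event
\begin{equation}\label{eq:good}
\Gamma\le B^8,\qquad\sum_t\|\Pi_tg_t\|^2\le B^8,\qquad\max_t\|\xi_t\|_\infty\le B
\end{equation}
has probability at least $1-3B^{-2}$. Assume~\eqref{eq:good}, and let $U\cap F=\emptyset$. We will use $d\le\sqrt B$.

Since $\alpha_t$ is orthogonal to the earlier left queries, $\|\Pi_tZ^\top\alpha_t\|\le\sqrt\Gamma\le B^4$. So $Z^\top\alpha_t-\xi_t$ lies in the column span of $V$ and has norm at most $2B^4$. Its restriction to $U$ has norm at most $2\eta B^4\sqrt d\le\eta B^5$. The function $\log\varphi_{U,t}(x)$ depends only on $x_U$. Its gradient has norm at most $\|x_U\|+B^2(\|x_U\|+|\theta_t|\sqrt d)$, which is at most $B^4$ on the segment from $\xi_t$ to $Z^\top\alpha_t$. Hence
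\[
\sum_t\big|\log\varphi_{U,t}(Z^\top\alpha_t)-\log\varphi_{U,t}(\xi_t)\big|\le\eta B^{10}.
\]
Next, $\|Y\|_F\le\sqrt\Gamma\le B^4$, $\|Y_U\|_F\le d\eta\|v\|\le\eta B^4$ and $\|\widetilde A\|_*\le d\eta^2$. It follows that $\log\det(I-\widetilde A)\le d\eta^2$ and $(I-\widetilde A)^{-1}\preceq(1+2d\eta^2)I$. Then~\eqref{eq:LY} gives
\[
\log\Lambda_U^Y\ge-\tfrac12n_0d\eta^2-\eta B^8-\tfrac12\eta^2B^8-4d\eta^2B^8\ge-\eta B^{10}.
\]
Together, these estimates show that $\Lambda_U\ge e^{-2/B^2}\,\Xi_U\ge(1-1/B)\,\Xi_U$.

\medskip\noindent\emph{Step 5: conclusion.}
By Chebyshev's and Markov's inequalities, with probability at least $1-2/B$ we have~\eqref{eq:good}, $\Xi\ge1-1/B$ and $\Theta\le1/B$. In that case $\E_U\Lambda_U\ge(1-1/B)(\Xi-\Theta)\ge1-3/B$. The total variation distance equals $\E(1-\E_U\Lambda_U)_+$, so it is at most $5/B$.
\end{proof}

\subsection{One Layer per Round}

Let $\W_t$ be the law in which blocks $1,\dots,t$ are planted and the others are null, with $(X,y)$ still given by~\eqref{eq:instance}. The hard instance has law $\W_H$. A pass can be answered with one left query to each block, using the last $n_0$ coordinates of the query vector. A generalized read can be answered with one right query to each block.

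The \emph{record} of a run is its transcript together with $u_1,\dots,u_H$. For $0\le t<H$, consider deterministic algorithms with at most $t$ rounds, $M$ passes and $B$ generalized reads. Let $\pi_t$ be the supremum, over these algorithms, of the total variation distance between the records under $\W_t$ and $\W_{t+1}$.

\begin{lemma}\label{lem:hybrid}
$\pi_t\le8(t+1)/B$.
\end{lemma}

\begin{proof}
Fix such an algorithm, and let $L\subseteq\R^{n_0}$ be the span of its left queries. Call a run \emph{bad} if $\|v_{t+1}\|>B^3$ or $\|\Pi_Lv_{t+1}\|^2>2\log B$. In the first case, stop the run at the start. In the second case, stop it just before the pass that makes it bad.

Condition on the $u_i$ and on all blocks other than block $t+1$. These have the same law under $\W_t$ and $\W_{t+1}$. By Lemma~\ref{lem:block}, the stopped records are within distance $5/B$. The stopped record determines whether the run is bad, and it equals the full record if the run is not bad. So the full records are within distance $5/B+\Pr_{\W_t}(\text{bad})$.

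Markov's inequality gives $\Pr(\|v_{t+1}\|>B^3)\le1/B$. For $t=0$ we have $L=\{0\}$, so $\pi_0\le6/B$.

Now let $t\ge1$. The span $L$ is determined before round $t$ is answered. Hence badness is a function of the record of an algorithm with $t-1$ rounds, and
\[
\Pr\nolimits_{\W_t}(\text{bad})\le\Pr\nolimits_{\W_{t-1}}(\text{bad})+\pi_{t-1}.
\]
Under $\W_{t-1}$, the data $(X,y)$ are independent of $u_{t+1}$ and $u_{t+2}$. So $L$ is independent of $v_{t+1}\sim\mathcal N(0,\omega_{t+1}I)$. By~\eqref{eq:omega},
\[
\E\exp\big(\tfrac12\|\Pi_Lv_{t+1}\|^2\big)\le(1-\omega_{t+1})^{-M/2}\le2 .
\]
Thus $\Pr_{\W_{t-1}}(\text{bad})\le3/B$, and $\pi_t\le\pi_{t-1}+8/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By conditioning on its randomness, we may assume that the algorithm is deterministic. Let it finish by reading every feature that it outputs, so that it makes at most $2K\le B$ generalized reads. Lemma~\ref{lem:hybrid} applies to it for every $t\ge q$. Its records under $\W_q$ and $\W_H$ are therefore within distance $8H^2/B\le2^{-10}$.

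Let $\mathcal E$ be the event that some output feature $j$ lies in a block $i>q$ and has $z_j^\top u_i/n_0>B^{-2}$. This event is determined by the record. Under $\W_q$ these blocks are null, so $\mathcal G$ excludes $\mathcal E$. Hence $\Pr_{\W_H}(\mathcal E)\le1/B+2^{-10}$.

Under $\W_H$, the event $\mathcal G\setminus\mathcal E$ thus has probability at least $0.99$. On this event, Lemma~\ref{lem:saddle} gives the first assertion. Also, every $j\in S_i$ satisfies
\[
z_j^\top u_i/n_0\ge\gamma c_i-B^{-2}>B^{-2},
\]
because $\gamma^2\ge8/\kappa$. Since $\mathcal E$ fails, the output contains no feature of $S_{q+1}\cup\dots\cup S_{2q}$, which is half of $S$.
\end{proof}

\end{document}
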